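# How Well Can the Most Suspicious Block Be Found? Nearly Tight Bounds for Likelihood-Based Subtensor Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an algorithm guarantee that the block it reports is almost as suspicious as any block in the data? Can it do so when the data stay on disk? Suspiciousness is the likelihood-based score that CrossSpot, M-Zoom and D-Cube optimize to detect group anomalies, but none of them has an approximation guarantee for it.

We show that, for matrices of side $L$, the best ratio achievable in polynomial time is $(\log L)^{2\pm o(1)}$, unless NP has randomized quasi-polynomial-time algorithms. Our results are:

1. **An algorithm.** Ratio $O(\log^2 L)$ is achievable with $O(L)$ memory and polylogarithmically many scans. The ratio is constant against blocks at least $\log^3 L$ times denser than average.
2. **A matching lower bound.** Every constant ratio is NP-hard, and ratio $(\log L)^{2-\epsilon}$ is quasi-NP-hard, even for 0/1 matrices.
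3. **Near-optimality of the spectral bound.** The normalized cut norm of a matrix, and the jumbledness of a bipartite graph, are quasi-NP-hard to approximate within $(\log L)^{1-\epsilon}$. The converse of the expander mixing lemma gives $O(\log L)$.
4. **A separation by order.** For tensors of order at least three, no polylogarithmic ratio is possible under the Exponential Time Hypothesis.

## 1 Introduction

Given a table of counts, how close can we come to the block that is hardest to explain by chance?

Dense-subtensor methods detect fraud, bots and network attacks by maximizing a density measure over the blocks of a tensor. D-Cube, due to Shin, Hooi, Kim and Faloutsos [26], does this with sequential scans and with memory proportional to the number of attribute values. It accepts four density measures. Its accuracy theorem covers one of them, the arithmetic average mass.

Among the other three, *suspiciousness* [17] has the clearest statistical meaning. It is a Poisson log-likelihood ratio, so it puts blocks of all shapes and sizes on one scale of evidence. It is also harder to analyze, because it compares a block with its expected mass. The problem is therefore about a matrix of mixed sign, to which the usual peeling and flow arguments do not apply. To our knowledge, no nontrivial approximation ratio and no inapproximability result was known for it, even for matrices.

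### 1.1 Our Contributions

We determine the approximability of suspiciousness on matrices up to lower-order factors (Table 1).

- **Approximable on disk.** Our method, S-Scan, achieves ratio $O(\log^2L)$ within the memory bound of D-Cube, and a constant ratio against blocks of high contrast (Theorem 1).
- **Nearly optimal.** The exponent 2 cannot be lowered, however much memory is available (Theorem 3).
- **Hard beyond this score.** Our main technical result is a gap theorem for the normalized cut norm (Theorem 2). It also shows that singular values are essentially the best efficient estimate of jumbledness, and that QP-Ratio is NP-hard to approximate within every constant.
- **Delimited.** Short reductions from known hard problems show that Theorem 1 extends neither to order three nor to the variant that admits only above-average blocks (Theorems 4 and 5).

**Table 1: Approximability.** The lower bounds hold under the assumptions stated in Section 4.

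| Objective | Achievable ratio | Unachievable ratio |
|---|---|---|
| Suspiciousness, order 2 | $O(\log^2L)$ (Theorem 1) | $(\log L)^{2-\epsilon}$ (Theorem 3) |
| Normalized cut norm, jumbledness | $O(\log L)$ [8, 10, 23] | $(\log L)^{1-\epsilon}$ (Theorem 3) |
| Suspiciousness, order at least 3 | not addressed | $\exp((\log L)^{1/2-\epsilon})$ (Theorem 4) |

### 1.2 Related Work

**Dense Subtensor Detection.** CrossSpot [17] introduced suspiciousness and optimizes it by local search. M-Zoom, M-Biz [25] and D-Cube [26] prove guarantees for the arithmetic average mass. The geometric average mass of a nonnegative matrix [18] can be maximized exactly [12], and almost exactly in one scan with near-linear memory [22]. Its higher-order version is studied in [13]. These results rely on nonnegativity.

**Cut Norms and Jumbledness.** The ordinary cut norm has a constant-factor approximation [1]. The normalized cut norm underlies Thomason's jumbledness [27]. It is within $O(\log L)$ of the spectral norm, by work of Bilu and Linial [8], Bollobás and Nikiforov [10], and Nikiforov [23]. An appendix of the preprint [9] states an exact linear-programming algorithm for normalized cuts of real matrices. Such programs are exact for nonnegative matrices [12], but Theorem 2 rules out an exact algorithm for mixed signs unless P = NP.

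**Hardness of Ratio and Norm Problems.** The closest lower bounds we know are those of Bhaskara, Charikar, Manokaran and Vijayaraghavan [6] for QP-Ratio. They rule out an approximation scheme if P ≠ NP, and all constant ratios under an assumption about random $k$-AND. They note that existing techniques seemed insufficient to base the latter on P ≠ NP. Related problems about sparse vectors in subspaces are studied in [5, 7]. Our hard subspaces may contain sparse vectors. What they exclude is a vector with much of its weight on entries of a single magnitude.

**Borrowed Techniques.** Encoding a labeling problem as a linear subspace follows [11, 16]. Our reweighting step is a multiplicative-weights computation of a Grothendieck-type factorization, in the spirit of [3, 28]. Dyadic rounding comes from [8, 10]. The main new ingredient is the embedding of Section 4.1 and its analysis.

### 1.3 Organization of the Paper

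Section 2 defines the problem. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds and can be read independently of Section 3. Section 5 concludes.

## 2 Preliminaries and Problem Definition

### 2.1 Notations and Concepts

Following [26], a relation $\mathcal R$ with $|\mathcal R|$ tuples represents a nonnegative $N$-way tensor with index sets $\mathcal R_1,\dots,\mathcal R_N$. A *block*, or subtensor, $\mathcal B$ is given by nonempty sets $\mathcal B_n\subseteq\mathcal R_n$. Its *mass* $M_{\mathcal B}$ is the sum of its entries. We assume $M_{\mathcal R}>0$.

**Table 2: Symbols.**

| Symbol | Definition |
|---|---|
| $L$ | $\max_n\lvert\mathcal R_n\rvert$, assumed to be at least 4 |
| $\mathrm{vol}(\mathcal B)$ | $\prod_n\lvert\mathcal B_n\rvert$ |
| $\bar X$ | the average entry, $M_{\mathcal R}/\mathrm{vol}(\mathcal R)$ |
| $W$ | the tensor obtained by replacing each entry $X$ with $X/\bar X-1$ |
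| $d(\mathcal B)$ | the *excess*, the sum of $W$ over $\mathcal B$ |
| $r(\mathcal B)$ | the *contrast*, $M_{\mathcal B}/(\bar X\,\mathrm{vol}(\mathcal B))=1+d(\mathcal B)/\mathrm{vol}(\mathcal B)$ |

Logarithms are natural, and $c,C$ denote positive absolute constants. We write $\|\cdot\|$ for the Euclidean and spectral norms. For a vector $a$ and a matrix $A$, we write $a(S)=\sum_{i\in S}a_i$ and $A(S,T)=\sum_{i\in S,j\in T}A_{ij}$.

### 2.2 Density Measures

**Definition 1 (Suspiciousness [17, 26]).** With $h(r)=r\log r-r+1$ and $h(0)=1$,
$$\rho_{susp}(\mathcal B)=\bar X\,\sigma(\mathcal B),\qquad \sigma(\mathcal B)=\mathrm{vol}(\mathcal B)\,h(r(\mathcal B)).$$

This is Definition 3 of [26], rearranged. The factor $\bar X$ does not affect ratios, so we work with $\sigma$. The formula gives a positive score to unusually sparse blocks as well as to unusually dense ones. We return to this point in Section 4.4.

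**Definition 2 (Normalized Cut Norm).** For a real matrix $A$,
$$\|A\|_\flat=\max_{S,T\neq\emptyset}\frac{|A(S,T)|}{\sqrt{|S||T|}}\le\|A\|.$$
For a tensor, we likewise maximize the absolute sum of a block divided by the square root of its volume.

**Lemma 1 (Score and Excess).** *Every block satisfies the following.*

(a) $\dfrac{d^2}{2\max(1,r)\,\mathrm{vol}}\le\sigma\le\dfrac{d^2}{\mathrm{vol}}$.

(b) *If $r\ge1$, then $\frac12 d\log r\le\sigma\le d\log r$. If $r\le 1$, then $\sigma\le|d|$.*

(c) *For every $\theta>0$, $\ |d|\le 2\sigma/\theta+\sqrt{2e^\theta\sigma\,\mathrm{vol}}$.*

*Proof.* We have $h(1)=h'(1)=0$ and $h''(r)=1/r$, which gives the lower bound in (a). The upper bound follows from $\log r\le r-1$. For (b), use $h(r)=\int_1^r\log z\,dz$ and concavity when $r\geq1$. When $r\le1$, use (a) and $|d|\le\mathrm{vol}$. For (c), apply (b) if $r\ge e^\theta$, and (a) otherwise. ∎

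In particular, if all entries of $W$ lie in $[-1,1]$, then
$$\tfrac14\|W\|_\flat^2\le\max_{\mathcal B}\sigma(\mathcal B)\le\|W\|_\flat^2. \tag{1}$$

For a vector $x$ with entries in $(-1,1)$, the *digit set* $S_j^{\pm}$ consists of the indices $i$ such that $x_i$ has sign $\pm$ and the $j$-th binary digit of $|x_i|$ is 1.

**Lemma 2 (Digit Sets).** *The vector $\sum_{j\le\ell}2^{-j}(\mathbf 1_{S_j^+}-\mathbf 1_{S_j^-})$ differs from $x$ by at most $2^{-\ell}$ in each entry, and*
$$\sum_{j\le\ell,\pm}2^{-j}\sqrt{|S_j^\pm|}\le\sqrt{2\ell}\,\|x\|.$$

*Proof.* The first claim is immediate. The second follows from $\sum_{j,\pm}4^{-j}|S_j^\pm|\le\|x\|^2$ and Cauchy–Schwarz. ∎

### 2.3 Problem Definition

**Problem 1 (Most Suspicious Block).** **Given** a relation $\mathcal R$, **find** a block maximizing $\rho_{susp}$.

This is Problem 1 of [26] with $k=1$ and $\rho=\rho_{susp}$. Our algorithm accesses tuples only by sequential scans. We count real arithmetic operations and Gaussian samples at unit cost, and a word holds one number. Our lower bounds place no restriction on memory or data access.

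## 3 Proposed Method

In this section $N=2$. We assume $W\ne0$, since otherwise every block has score zero.

### 3.1 Algorithm

Rounding the top singular vectors of $W$ is not enough. They may concentrate on a few large entries, where $d^2/\mathrm{vol}$ greatly overstates $\sigma$. S-Scan therefore guesses the side lengths $s,t$ of the target and discounts the rows and columns on which the singular vectors concentrate.

Fix $\delta=1/192$, $\gamma=16/\delta$ and $\Gamma=\sqrt{24\gamma/\delta}$. Let $k$ be the least even integer with $k\ge\log_2L$. Given positive row weights $p$ and column weights $q$, with sums $P$ and $Q$, define
$$a_i=p_i+P/s,\qquad b_j=q_j+Q/t,\qquad F_{ij}=W_{ij}/\sqrt{a_ib_j},$$
$$G=FF^\top,\quad G'=F^\top F,\quad \tau=\operatorname{tr}G^k=\operatorname{tr}G'^k,\quad \lambda_i=(G^k)_{ii}/\tau,\quad\lambda'_j=(G'^k)_{jj}/\tau.$$

For a standard Gaussian vector $g$, the entry $(G^{k/2}g)_i$ is Gaussian with variance $(G^k)_{ii}$. Averaging $C\log L$ squared samples thus estimates every $(G^k)_{ii}$ within a factor $1\pm\frac13$, with failure probability any desired inverse polynomial in $L$. Let $\hat\tau$ be the sum of these estimates, and let $\hat\lambda$ be the estimates divided by $\hat\tau$. Then $\hat\lambda_i\in[\lambda_i/2,2\lambda_i]$. We obtain $\hat\lambda'$ from $G'$ in the same way.

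**Algorithm 1: S-Scan.** For every pair of powers of two $s,t\in[1,2L)$, do the following.

1. Set all weights $p_i,q_j$ to 1.
2. *Reweight.* Repeat at most $C\log^2L$ times:
   - Compute fresh estimates. Put $O=\{i:\hat\lambda_i>\gamma a_i/P\}$ and $O'=\{j:\hat\lambda'_j>\gamma b_j/Q\}$.
   - If $\hat\lambda(O)\ge\delta$, add $a_i/k$ to $p_i$, simultaneously for all $i\in O$.
   - Otherwise, if $\hat\lambda'(O')\ge\delta$, add $b_j/k$ to $q_j$, simultaneously for all $j\in O'$.
   - Otherwise, go to step 3.
3. *Round.* Repeat $C\log L$ times:
   - Draw $g$. Put $\hat u=G^{k/2}g/\sqrt{\hat\tau}$ and $\hat v=F^\top\hat u/\hat\tau^{1/(2k)}$.
   - Put $x_i=\hat u_i\sqrt{P/a_i}/(2\Gamma)$ and $y_j=\hat v_j\sqrt{Q/b_j}/(2\Gamma)$. Replace by zero every entry of absolute value above $1/2$.
   - Evaluate every block formed by a nonempty digit set of $x$ and one of $y$, using the first $\ell=\lceil C\log L\rceil$ digits.

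Return the best block evaluated.

### 3.2 Analyses

Fix $s,t$, and let $\Delta=\max\{|W(S,T)|:|S|\le s,\ |T|\le t\}$. Note that $\Delta\ge\max_{ij}|W_{ij}|$. The next two lemmas assume that all estimates are accurate. Both use the potential $\Psi=PQ\,\tau^{1/k}$.

If $|S|\le s$ and $|T|\le t$, then $a(S)\le2P$ and $b(T)\le 2Q$. Since $|W(S,T)|\le\|F\|\sqrt{a(S)b(T)}$, we always have
$$\Delta^2\le4PQ\|F\|^2\le4\Psi. \tag{2}$$

#### 3.2.1 Complexity Analysis

**Lemma 3 (Number of Iterations).** *Step 2 reaches its exit condition within $O(\log^2L)$ iterations.*

*Proof.* Initially,
$$\Psi\le PQ\operatorname{tr}G\le st\sum_{ij} W_{ij}^2\le4L^4\Delta^2.$$
Consider a row update; column updates are symmetric. Since $a(O)\le P/\gamma$, the sum $P$ grows by a factor of at most $1+1/(\gamma k)$.

No $a_i$ decreases, and those with $i\in O$ grow by a factor of at least $1+1/k$. So $G$ becomes $EGE$, where $E$ is diagonal, $0<E_{ii}\le1$, and $E_{ii}^{2k}\le\frac12$ for $i\in O$. The Lieb–Thirring inequality [19] states that $\operatorname{tr}(EGE)^k\le\operatorname{tr}(E^kG^kE^k)$ for positive semidefinite $E,G$. Hence $\tau$ is multiplied by at most $1-\lambda(O)/2\le1-\delta/4$.

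Each update therefore multiplies $\Psi$ by at most $e^{-\delta/(8k)}$. By (2), there are $O(k\log L)$ updates. ∎

#### 3.2.2 Accuracy Analysis

**Lemma 4 (Fractional Block).** *Each trial in step 3 has probability at least $1/384$ of producing $x,y$ with $\|x\|^2\le s$, $\|y\|^2\le t$ and $x^\top Wy\ge\Delta/(512\Gamma^2)$.*

*Proof.* Put $\nu=\tau^{1/(2k)}\ge\|F\|$, $u=G^{k/2}g/\sqrt\tau$ and $v=F^\top u/\nu$. Then $\hat u$ and $\hat v$ are multiples of $u$ and $v$ by scalars in $[\frac12,2]$. The entries of $u$ and $v$ are centered Gaussians, with
$$\mathbb Eu_i^2=\lambda_i,\qquad \mathbb Ev_j^2=(G'^{k+1})_{jj}/(\tau\nu^2)\le\lambda'_j.$$
Also $\|v\|\le\|u\|$, $\mathbb E\|u\|^2=1$ and $\mathbb E\|u\|^4\le3$. By the power-mean inequality,
$$\mathbb E\,u^\top Fv/\nu=\operatorname{tr}G^{k+1}/\tau^{1+1/k}\ge L^{-1/k}\ge\tfrac12.$$

Let $u^\circ,v^\circ$ be the parts of $u,v$ on the entries that step 3 replaces by zero. Such an entry of $u$ has $u_i^2>\Gamma^2a_i/(4P)$. The exit condition gives $\lambda(O)\le2\delta$, and $\lambda_i\le2\gamma a_i/P$ for $i\notin O$. Hence
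$$\mathbb E\|u^\circ\|^2\le2\delta+\sum_{i\notin O}3\lambda_i^2\,\frac{4P}{\Gamma^2a_i}\le2\delta+\frac{24\gamma}{\Gamma^2}=\frac1{64}.$$
The same bound holds for $v^\circ$.

Put $Z=(u-u^\circ)^\top F(v-v^\circ)/\nu$. By Cauchy–Schwarz, $\mathbb EZ\ge\frac12-\frac18-\frac18=\frac14$. Since $|Z|\le\|u\|^2$, the event $\|u\|^2>24$ contributes at most $3/24$ to $\mathbb EZ$. So $Z\cdot\mathbf 1[\|u\|^2\le24]$ has mean at least $1/8$ and never exceeds 24. It is therefore at least $1/16$ with probability at least $1/384$.

On that event, $P/a_i\le s$ gives $\|x\|^2\le 24s/\Gamma^2\le s$, and likewise $\|y\|^2\le t$. Finally, $x^\top Wy\ge\sqrt\Psi\,Z/(16\Gamma^2)$, and (2) completes the proof. ∎

**Theorem 1 (Approximation Guarantee).** *For $N=2$, S-Scan uses $O(|\mathcal R_1|+|\mathcal R_2|)$ words, $O(\log^6L)$ scans and $O(|\mathcal R|\log^6L)$ operations. With probability at least $1-1/L$, its output $\tilde{\mathcal B}$ satisfies*

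- *$\rho_{susp}(\tilde{\mathcal B})\ge c\,\rho_{susp}(\mathcal B)/\log^2L$ for every block $\mathcal B$, and*
- *$\rho_{susp}(\tilde{\mathcal B})\ge c\,\rho_{susp}(\mathcal B)$ for every block $\mathcal B$ with $r(\mathcal B)\ge\log^3L$.*

*Proof.* The matrix $W$ is a multiple of the input minus the all-ones matrix. So one scan suffices to multiply a vector by $F$ or $F^\top$, or to evaluate a block. There are $O(\log^2L)$ pairs $(s,t)$. For each pair, step 2 runs $O(\log^2L)$ iterations of $O(\log^2L)$ products, and step 3 uses $O(\log^3L)$ scans. Samples and candidate blocks are processed one at a time, so only $O(1)$ vectors are stored.

With probability at least $1-1/L$, all estimates are accurate and every pair $(s,t)$ has a trial as in Lemma 4. Assume this. Fix a block $\mathcal B=(S,T)$ with parameters $d,r,\mathrm{vol}$. Take $s\in[|S|,2|S|)$ and $t\in[|T|,2|T|)$, so that $|d|\le\Delta$.

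Truncating $x$ and $y$ to $\ell$ digits changes $x^\top Wy$ by at most $2^{1-\ell}L^2\Delta\le\Delta/(1024\Gamma^2)$. Expand the truncated vectors into digit sets. Each resulting block has score at most $\tilde\sigma=\sigma(\tilde{\mathcal B})$. Lemma 1(c) and Lemma 2 give, for every $\theta>0$,
$$\frac{|d|}{1024\Gamma^2}\le\frac{8\tilde\sigma}{\theta}+2\ell\sqrt{2e^\theta\tilde\sigma st}.$$
Since $st\le4\,\mathrm{vol}$, it follows that
$$\tilde\sigma\ge c\min\left(|d|\theta,\ \frac{d^2}{e^\theta\,\mathrm{vol}\,\log^2L}\right). \tag{3}$$

Because $r\le L^2$, Lemma 1 gives $\sigma(\mathcal B)\le\min(2|d|\log L,\ d^2/\mathrm{vol})$. Taking $\theta=1$ in (3) proves the first claim.

If $r\ge\log^3L$, take $\theta=\frac16\log r$. Then $d/\mathrm{vol}\ge r/2$, so the second term of the minimum in (3) is at least $d\,r^{1/6}/2\ge d\theta/2$. Thus $\tilde\sigma=\Omega(d\log r)$, and Lemma 1(b) proves the second claim. ∎

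## 4 Lower Bounds and Discussion

This section answers four questions.

- **Q1. Normalized cut norm.** Can an efficient algorithm substantially beat the spectral estimate?
- **Q2. Suspiciousness.** Is the factor $\log^2L$ necessary?
- **Q3. Higher orders.** Does Theorem 1 extend to $N\ge3$?
- **Q4. Dense blocks only.** Can the output be required to have contrast at least 1?

Symbols introduced in Section 3 are reused with new meanings.

### 4.1 Q1. Hardness of the Normalized Cut Norm

**Theorem 2 (Gap for Projectors).** *Given a 3-CNF formula of size $n_0\geq2$ and an integer $K\ge2$, one can compute, in deterministic time $n_0^{O(K)}$, a rational orthogonal projection matrix $A$ such that*

- *$\|A\|_\flat\ge1/16$ if the formula is satisfiable, and*
- *$\|A\|_\flat\le900/K$ otherwise.*

A projector has large normalized cut norm when its range contains a vector with much of its weight on entries of one magnitude. We first encode the formula as a subspace $H$. We then embed $H$ isometrically by sparse random sums, taken at $K$ sampling rates and along $K$ partitions of the coordinates of a repeated game.

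The vector of a satisfying assignment produces the same magnitude at every rate. For an arbitrary vector, each partition spreads the weight over many magnitudes, except for one exceptional part. If two partitions had substantially overlapping exceptional parts, the overlap would give a good strategy for the repeated game.

#### 4.1.1 A Subspace and a Game

We use two standard theorems.

- **PCP theorem with bounded occurrences** [4, 15]. There are a constant $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas to formulas with three distinct variables per clause and at most five occurrences per variable. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a $\gamma_0$ fraction of the output clauses.
- **Parallel repetition** [24]. If a two-player one-round game has value at most $1-\gamma_1$, its $j$-fold repetition has value at most $2^{-c_1j}$. Here $c_1>0$ depends only on $\gamma_1>0$ and the number of answers.

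Apply the first theorem and form the clause–variable incidence graph. Add isolated vertices, at most doubling the vertex set $V$, so that $|V|\geq4$ is a power of two.

Every vertex has label set $\Sigma=\{1,\dots,7\}$. A clause label names one of the clause's satisfying assignments. A variable label names a truth value through a fixed surjection $\Sigma\to\{0,1\}$. For an edge $e$ and an endpoint $v$, let $\pi_{e,v}(l)$ be the value that label $l$ at $v$ gives to the variable of $e$. A pair of labels *satisfies* $e$ if the two values agree.

Define a symmetric matrix $\Lambda$ on $\mathbb R^{V\times\Sigma}$ by
$$x^\top\Lambda x=\sum_{e=\{v,v'\}}\ \sum_{b\in\{0,1\}}\Big(\sum_{l:\pi_{e,v}(l)=b}x(v,l)-\sum_{l:\pi_{e,v'}(l)=b}x(v',l)\Big)^2.$$
Degrees are at most 5, so $0\preceq\Lambda\preceq70\,\mathrm{Id}$. Hence $U=\mathrm{Id}-\Lambda/100$ is positive semidefinite, and it fixes $\ker\Lambda$ pointwise. The indicator vector of a labeling that satisfies every edge lies in $\ker\Lambda$.

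**Lemma 5 (Labelings Have Small Value).** *There is an absolute constant $c_1>0$ such that, if the formula is unsatisfiable, then for all $j\geq1$ and all $f,f':V^j\to\Sigma^j$,*
$$\sum_{p,p'\in V^j}\big|U^{\otimes j}\big((p,f(p)),(p',f'(p'))\big)\big|\le2^{-c_1j}|V|^j.$$

*Proof.* Consider the following game. The first player receives a uniform $v\in V$. The second receives each neighbor of $v$ with probability $1/100$, and receives $v$ itself with the remaining probability. Both answer with labels. They win if their questions are equal or their labels satisfy the edge.

The second player's answers on variables form an assignment. Every clause violated by this assignment has an edge on which the players lose. So the value of the game is at most $1-\gamma_1$ for an absolute constant $\gamma_1>0$.

For $v\ne v'$, the entry $U((v,l),(v',l'))$ is $1/100$ if $\{v,v'\}$ is an edge satisfied by $(l,l')$, and zero otherwise. For $v=v'$, the diagonal entries equal $1-\deg(v)/100$. The other entries with $v=v'$ have absolute value at most $\deg(v)/100$, which is smaller. In all cases,
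$$|U((v,l),(v',l'))|\le|V|\cdot\Pr[\text{the questions are }v,v']\cdot\mathbf 1[l,l'\text{ win}].$$
Multiply this inequality over $j$ coordinates, sum over the questions, and apply parallel repetition. ∎

Let $n$ be the least power of two such that $n\ge2K$ and
$$64^K\,2^{-c_1n/4}\le K^{-4}. \tag{4}$$
Then $n=O(K)$. Put
$$H=(\ker\Lambda)^{\otimes n}\subseteq\mathbb R^{V^n\times\Sigma^n},\qquad m=|V|^{n/2}\ge4^K.$$

Identify $[n]$ with $\mathbb F_2^{\log_2n}$, and let $\mathcal I$ consist of the supports of $K$ distinct nonzero linear functionals. Every $I\in\mathcal I$ has size $n/2$, and $|I\setminus I'|=n/4$ for distinct $I,I'\in\mathcal I$.

#### 4.1.2 The Embedding

Fix $I\in\mathcal I$, its complement $J$, and a *level* $a\in[K]$. Write a vertex tuple as $(u,v)\in V^J\times V^I$. Draw the following four objects independently of one another:

- a uniform $u\in V^J$;
- four-wise independent uniform signs $\varepsilon_{v,l}$, for $v\in V^I$ and $l\in\Sigma^n$;
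- pairwise independent bits $\xi_v$ of mean $4^a/m$, for $v\in V^I$;
- pairwise independent bits $\eta_\lambda$ of mean $4^{-a}$, for $\lambda\in\Sigma^J$.

All probabilities are powers of two. Each family can therefore be generated by a random polynomial of degree at most 3 over one field of characteristic two and size $O(7^nm)$ [2]. Thus the four objects are determined by a uniform seed from a set of size $Z=n_0^{O(K)}$, the same for all $I$ and $a$.

For $x\in\mathbb R^{V^n\times\Sigma^n}$, define
$$Y_{I,a}(x)=m\sum_{v\in V^I,\ l\in\Sigma^n}\varepsilon_{v,l}\,\xi_v\,\eta_{l_J}\,x(u,v;l).$$
Each product $\xi_v\eta_\lambda$ has mean $1/m$, and $u$ takes $m$ values. Hence $\mathbb E\,Y_{I,a}(x)^2=\|x\|^2$.

Let $\Omega$ contain $4^a$ copies of every triple $(I,a,\text{seed})$. Let $\mu$ be the measure that gives each point mass $\mu_0=1/(K^2Z)$. Define $\Phi x\in\mathbb R^\Omega$ to equal $2^{-a}Y_{I,a}(x)$ at these copies. Then $\int(\Phi x)^2d\mu=\|x\|^2$.

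Let $\Pi$ be the orthogonal projector onto $H$, and put
$$A=\mu_0\,\Phi\,\Pi\,\Phi^\top.$$
This is a rational orthogonal projector, computable in time $n_0^{O(K)}$.

For $f\in\mathbb R^\Omega$, define the norm
$$\kappa(f)=\max_{S\ne\emptyset}\frac{|\int_Sf\,d\mu|}{\sqrt{\mu(S)}}\le\Big(\int f^2d\mu\Big)^{1/2}.$$
The ratio $A(S,T)/\sqrt{|S||T|}$ equals $\langle z_S,z_T\rangle$, where $z_S=\sqrt{\mu_0/|S|}\,\Pi\Phi^\top\mathbf 1_S$. Its largest absolute value is attained with $S=T$, and
$$\|A\|_\flat=\max_S\|z_S\|^2=\max_{x\in H,\ \|x\|\le1}\kappa(\Phi x)^2. \tag{5}$$

**Lemma 6 (Completeness).** *If the formula is satisfiable, some unit vector $x\in H$ has $\kappa(\Phi x)\ge1/4$.*

*Proof.* Let $x$ be the normalized $n$-th tensor power of the indicator of a satisfying labeling. At each vertex tuple it has one nonzero entry, equal to $1/m$. The $J$-part $\lambda(u)$ of that entry's label depends only on $u$. Hence $Y=Y_{I,a}(x)$ has the form $\eta_{\lambda(u)}\sum_v\pm\xi_v$, with four-wise independent signs. So $\mathbb EY^2=1$, and
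$$\mathbb EY^4\le3\cdot4^{-a}\,\mathbb E\Big(\sum_v\xi_v\Big)^2\le3(1+4^a)\le4^{a+1}.$$
Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge2^{-a-1}$. Also $\Pr[Y\ne0]\le4^{-a}$.

The part of $\Omega$ belonging to $(I,a)$ has measure $4^a/K^2$. Summing over the $K^2$ parts, we get $\int|\Phi x|\,d\mu\ge\frac12$, while the support of $\Phi x$ has measure at most 1. Take $S$ to be the better of its positive and negative supports. ∎

#### 4.1.3 Soundness

The next lemma concerns one $I$ and one value of $u$. Let $z$ be a vector indexed by $V^I\times\Sigma^n$. Arrange its squared entries in a table with *cells* $c_{v\lambda}=\sum_{l:l_J=\lambda}z(v,l)^2$, row sums $c_{v\bullet}$ and column sums $c_{\bullet\lambda}$. Using the random variables of level $a$, put
$$X_a=\sqrt m\sum_{v,l}\varepsilon_{v,l}\,\xi_v\,\eta_{l_J}\,z(v,l).$$

**Lemma 7 (Spreading over Magnitudes).** *Suppose that $\|z\|^2\le w$, and that either*

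(i) *at most $m/4^K$ rows are nonzero, or*

(ii) *every column sum is at most $w/4^K$.*

*Then for every $\theta>0$, with $\theta_a=2^a\theta$,*
$$\sum_{a=1}^K\theta_a^2\Pr[|X_a|>\theta_a]\le48w.$$

Chebyshev's inequality alone gives $Kw$. Removing this factor of $K$ is what creates the gap in Theorem 2.

*Proof.* Fix $a$. Call a cell *large* if $mc_{v\lambda}>\theta_a^2$, and a row *large* if $mc_{v\bullet}>4^a\theta_a^2$. A given cell has $\xi_v\eta_\lambda=1$ with probability $1/m$. A given row has $\xi_v=1$ with probability $4^a/m$.

Delete the large cells and large rows. Let $c'$ and $X'$ be the resulting table and sum. By a union bound and Markov's inequality,
$$\Pr[|X_a|>\theta_a]\le\frac{\#\text{large cells}}m+\frac{4^a\,\#\text{large rows}}m+\frac{\mathbb EX'^4}{\theta_a^4}. \tag{6}$$

Averaging over the signs gives $\mathbb EX'^4\le3m^2\,\mathbb E(\sum c'_{v\lambda}\xi_v\eta_\lambda)^2$. Two cells may coincide, share only a row, share only a column, or share neither. These four cases give
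$$\mathbb EX'^4\le3\Big(m\sum_{v,\lambda} c'^2_{v\lambda}+\frac m{4^a}\sum_v c'^2_{v\bullet}+4^a\sum_\lambda c'^2_{\bullet\lambda}+w^2\Big).$$
Under (i), Cauchy–Schwarz gives $c'^2_{\bullet\lambda}\le(m/4^K)\sum_vc'^2_{v\lambda}$, so the third term is at most the first. Under (ii), the third term is at most $w^2$. In either case,
$$\mathbb EX'^4\le6\Big(m\sum_{v,\lambda} c'^2_{v\lambda}+\frac m{4^a}\sum_v c'^2_{v\bullet}+w^2\Big). \tag{7}$$

Let $\phi(s)=\min(s,1/s)$, with $\phi(0)=0$. We claim that
$$\theta_a^2\Pr[|X_a|>\theta_a]\le6\sum_{v,\lambda}c_{v\lambda}\,\phi\Big(\frac{mc_{v\lambda}}{\theta_a^2}\Big)+6\sum_vc_{v\bullet}\,\phi\Big(\frac{mc_{v\bullet}}{4^a\theta_a^2}\Big)+6w\,\phi\Big(\frac w{\theta_a^2}\Big).$$
If $\theta_a^2<w$, the last term alone exceeds $\theta_a^2$. Otherwise the claim follows from (6) and (7): large cells and rows are covered by the branch $1/s$ of $\phi$, and the remaining ones by the branch $s$.

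As $a$ increases, each argument of $\phi$ runs through a geometric progression of ratio $1/4$ or $1/16$. The sum of $\phi$ along such a progression is at most $8/3$. The total is therefore at most $6\cdot\frac83\cdot3w=48w$. ∎

Now fix a unit vector $x\in H$. For $I\in\mathcal I$ with complement $J$, define the following sums of squared entries of $x$:

- $w(u)$, over the coordinates whose vertex tuple has $J$-part $u$;
- $w(u,v)$, over the coordinates with vertex tuple $(u,v)$;
- $w(u;\lambda)$, over the coordinates whose vertex tuple has $J$-part $u$ and whose label tuple has $J$-part $\lambda$.

Classify the coordinates $(u,v;l)$, relative to $I$, as follows.

- **Type 1:** $w(u,v)>4^Kw(u)/m$.
- **Type 2:** not of type 1, and $w(u;l_J)\le w(u)/4^K$.
- **Type 3:** all others.

Write $x=x^{I,1}+x^{I,2}+x^{I,3}$ accordingly. For each $u$, the slice of $x^{I,1}$ at $u$ satisfies (i) of Lemma 7 with $w=w(u)$, and the slice of $x^{I,2}$ satisfies (ii). For each $u$, the type 3 coordinates use at most $4^K$ values of $l_J$.

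**Lemma 8 (Exceptional Parts Barely Overlap).** *Suppose that the formula is unsatisfiable, and let $I\ne I'$ belong to $\mathcal I$. Let $y$ be the restriction of $x$ to the coordinates of type 3 for both $I$ and $I'$. Then $\|y\|^2\le K^{-2}$.*

*Proof.* Put $D=I\setminus I'$, so that $|D|=n/4$. Let $U_D$ act as $U$ on the tensor factors in $D$ and as the identity on the others. It is positive semidefinite, and $U_Dx=x$ because $x\in H$. By Cauchy–Schwarz,
$$\|y\|^4=\langle y,x\rangle^2=\langle y,U_Dx\rangle^2\le\langle y,U_Dy\rangle. \tag{8}$$

Fix the vertices $o\in V^{[n]\setminus D}$ outside $D$. Since $D\subseteq I$, this fixes the $J$-part $u=u(o)$. For $p\in V^D$ and $\beta\in\Sigma^D$, let $y_{o,p,\beta}$ be the corresponding subvector of $y$, indexed by the labels outside $D$. We have two facts.

First, being of type 3 for $I$ gives $\|y_{o,p,\beta}\|^2\le4^Kw(u(o))/m$.

Second, $D$ lies in the complement of $I'$. So being of type 3 for $I'$ implies that, for each $(o,p)$, at most $4^K$ values of $\beta$ have $y_{o,p,\beta}\neq0$. For fixed $o$, all such pairs $(p,\beta)$ are therefore covered by the graphs of $4^K$ functions $V^D\to\Sigma^D$.

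Apply Lemma 5 to each of the $16^K$ pairs of these functions:
$$\begin{aligned}\langle y,U_Dy\rangle&=\sum_o\sum_{p,\beta,p',\beta'}U^{\otimes|D|}\big((p,\beta),(p',\beta')\big)\,\langle y_{o,p,\beta},y_{o,p',\beta'}\rangle\\&\le\sum_o\frac{4^Kw(u(o))}m\cdot16^K\,2^{-c_1n/4}\,|V|^{|D|}.\end{aligned}$$
Each $u$ arises from $m/|V|^{|D|}$ values of $o$, and $\sum_uw(u)=1$. So the last expression equals $64^K2^{-c_1n/4}$. Now use (4) and (8). ∎

*Proof of Theorem 2.* The satisfiable case follows from (5) and Lemma 6.

Suppose the formula is unsatisfiable, and let $x\in H$ be a unit vector. Write $\Phi x=f_1+f_2+f_3$, where $f_i$ agrees with $\Phi x^{I,i}$ on the part of $\Omega$ belonging to $I$.

Let $i\in\{1,2\}$ and $\theta>0$. Conditioned on $u$, we have $Y_{I,a}(x^{I,i})=\sqrt m\,X_a$, where $X_a$ is formed from the slice at $u$. Lemma 7, with $\theta/\sqrt m$ in place of $\theta$, gives
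$$\theta^2\mu(|f_i|>\theta)=\frac1{K^2}\sum_I\sum_u\sum_a\frac{4^a\theta^2}m\Pr\Big[|X_a|>\frac{2^a\theta}{\sqrt m}\Big]\le\frac{48}K.$$
Consequently, for every $S$,
$$\int_S|f_i|\,d\mu\le\int_0^\infty\min\Big(\mu(S),\frac{48}{K\theta^2}\Big)d\theta=2\sqrt{48\mu(S)/K}.$$
Thus $\kappa(f_1),\kappa(f_2)\le2\sqrt{48/K}$.

For $f_3$, suppose a coordinate is of type 3 for exactly $j$ sets $I$, and use $j\le1+\binom j2$. Summing over coordinates and applying Lemma 8,
$$\int f_3^2\,d\mu=\frac1K\sum_I\|x^{I,3}\|^2\le\frac1K\Big(1+\binom K2K^{-2}\Big)\le\frac2K.$$
Altogether, $\kappa(\Phi x)\le(4\sqrt{48}+\sqrt2)/\sqrt K\le30/\sqrt K$. Equation (5) completes the proof. ∎

### 4.2 Q2. Hardness of Suspiciousness

The *jumbledness* of a bipartite graph of density $p$ is the least $\beta$ such that $\big|e(S,T)-p|S||T|\big|\le\beta\sqrt{|S||T|}$ for all $S,T$ on opposite sides. The Exponential Time Hypothesis (ETH) states that 3-SAT requires time exponential in the number of variables.

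**Theorem 3 (Inapproximability).** *For every $N\ge2$, even on 0/1 tensors, no polynomial-time algorithm approximates the maximum suspiciousness within*

(a) *any constant, unless $\mathrm P=\mathrm{NP}$;*

(b) *$(\log L)^{2-\epsilon}$ for any fixed $\epsilon\in(0,2)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$;*

(c) *$o\big((\log L/\log\log L)^2\big)$, unless ETH fails.*

*The same statements hold, with the square roots of these ratios, for the normalized cut norm and for the jumbledness of regular bipartite graphs of density $1/2$. They hold for randomized algorithms under the randomized forms of the assumptions.*

*Proof.* Modes of size one do not change any score, so assume $N=2$. Let $A$ be the matrix of Theorem 2, of side $\ell=|\Omega|$. Its entries lie in $[-1,1]$. We first convert it into a sign matrix.

Choose a prime $q\in[2\ell K,4\ell K]$. For each $i,j$, choose $g_{ij}:\mathbb F_q\to\{\pm1\}$ with mean within $1/q$ of $A_{ij}$. Define
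$$E_{(i,\alpha),(j,\beta)}=g_{ij}(\langle\alpha,\beta\rangle),\qquad\alpha,\beta\in\mathbb F_q^3.$$
For a nontrivial additive character $\chi$, the matrix $\chi(\langle\alpha,\beta\rangle)$ has spectral norm $q^{3/2}$. By Parseval, the Fourier coefficients of $g_{ij}$ have absolute sum at most $\sqrt q$. So the $(i,j)$ block of $E$ is within $2q^2$ of $A_{ij}\mathbf J$ in spectral norm, where $\mathbf J$ is the all-ones matrix of side $q^3$. Therefore $\|E-A\otimes\mathbf J\|\le2\ell q^2$.

We also have $\|A\otimes\mathbf J\|_\flat=q^3\|A\|_\flat$. The lower bound is immediate. For the upper bound, let $x,y\in[0,1]^\ell$ record the fraction of each row group and column group that a block uses. Independent random sets $S,T$ with marginals $x,y$ give
$$|x^\top Ay|=|\mathbb E\,A(S,T)|\le\|A\|_\flat\sqrt{\|x\|_1\|y\|_1},$$
as required. Hence
$$\big|\,q^{-3}\|E\|_\flat-\|A\|_\flat\big|\le1/K.$$

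Now put
$$W=\begin{pmatrix}E&-E\\-E&E\end{pmatrix},$$
and take the input with entries $(1+W_{ij})/2$. This is the biadjacency matrix of a regular bipartite graph of density $1/2$, and $W$ is exactly the matrix defined in Table 2. Splitting a block into its four quadrants shows that $\|E\|_\flat\le\|W\|_\flat\le2\|E\|_\flat$.

For large $K$, the jumbledness $\|W\|_\flat/2$ therefore has a gap of $\Omega(K)$ between the two cases of Theorem 2. By (1), the maximum suspiciousness has a gap of $\Omega(K^2)$. The reduction takes time $n_0^{O(K)}$, and $K\le L\le n_0^{O(K)}$.

For (a), take $K$ to be a large constant.

For (b), take $K=\lceil(\log n_0)^{2/\epsilon}\rceil$. The reduction takes quasi-polynomial time, and $(\log L)^{2-\epsilon}=O(K^{2-\epsilon^2/2})=o(K^2)$.

For (c), take $K=\lceil n_0^\zeta\rceil$ for a small constant $\zeta>0$. Then $\log L/\log\log L=O(K)$. The assumed algorithm would decide 3-SAT in time $2^{O(n_0^\zeta\log n_0)}$, contradicting ETH. ∎

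The same instances apply to QP-Ratio [6], which asks for the maximum of $x^\top Bx/\|x\|^2$ over nonzero $x\in\{-1,0,1\}^L$, where $B$ has zero diagonal.

**Corollary 1 (QP-Ratio).** *QP-Ratio is NP-hard to approximate within every constant. Under the assumption of Theorem 3(b), it cannot be approximated within $(\log L)^{1-\epsilon}$.*

*Proof.* Take $B=\begin{pmatrix}0&A\\A&0\end{pmatrix}$. The optimum is at least $\|A\|_\flat$, because that norm is attained with $S=T$. Splitting both halves of $x$ by sign shows that the optimum is at most $2\|A\|_\flat$. Choose $K$ as above. ∎

### 4.3 Q3. Tensors of Higher Order

Barak et al. [5, Theorems 2.5 and 9.4] prove the following under ETH. For every $\epsilon<1/2$, no polynomial-time algorithm approximates $\|A\|_{2\to4}=\max_{\|x\|=1}\|Ax\|_4$ within $\exp(\log^\epsilon\ell)$ on $\ell\times\ell$ matrices.

**Theorem 4 (Order Three).** *Assume ETH. For $N\ge3$ and $0<\epsilon<1/2$, no polynomial-time algorithm approximates the maximum suspiciousness within $\exp(\log^\epsilon L)$.*

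*Proof.* It suffices to take $N=3$. Put $T_{ijk}=A_{ki}A_{kj}$, with $A$ scaled so that $|T_{ijk}|\le\frac12$. The maximum of the trilinear form $T$ over unit vectors is
$$\max_{\|x\|=\|y\|=1}\Big(\sum_k(Ax)_k^2(Ay)_k^2\Big)^{1/2}=\|A\|_{2\to4}^2.$$
This is at least $\|T\|_\flat$. It is also $O(\log^{3/2}\ell)\,\|T\|_\flat$. To see this, halve the three maximizing vectors and apply Lemma 2 with $O(\log\ell)$ digits, enough to make the truncation error at most $\max|T_{ijk}|\le\|T\|_\flat$.

Stack $T$ and $-T$ along one mode to form $W$, and take the input $1+W$. By (1), its maximum suspiciousness is $\Theta(\|T\|_\flat^2)$. A ratio $\alpha$ would thus give ratio $O(\alpha\log^3\ell)$ for $\|A\|_{2\to4}^4$. Apply the cited theorem with an exponent between $\epsilon$ and $1/2$. ∎

### 4.4 Q4. Restricting to Dense Blocks

A block of contrast below 1 has $\rho_{susp}\le M_{\mathcal R}$, since $h\le1$ on $[0,1]$. So any output of S-Scan with a larger score is denser than average. Below that level, the output may be an unusually sparse block. Forbidding such blocks makes the problem much harder.

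**Theorem 5 (Dense Blocks Only).** *Suppose that, for $N=2$, the maximum suspiciousness over blocks with $r\ge1$ can be approximated within $\alpha(L)$ in polynomial time. Then the largest number of edges in a biclique of an $n\times n$ bipartite graph can be approximated within $O(\alpha(2n^4))$.*

*Proof.* Let $b\ge1$ be that number. Put $1$ on edges and $-n^2$ on non-edges, and pad with zeros to side $L=2n^4$. A block containing a non-edge has negative sum. Hence the maximum of a block's signed sum divided by $\sqrt{\mathrm{vol}}$ is exactly $\sqrt b$.

Subtracting the mean entry changes each such ratio by at most $n^4/L=\frac12$. Divide the centered matrix by $2n^2$ to obtain $W$, with entries in $(-1,1)$, and take the input $1+W$. By Lemma 1(a), the best score among blocks with $r\ge1$ is $\Theta(b/n^4)$. ∎

Manurangsi [21] shows that $b$ cannot be approximated within $n^{1-\epsilon}$, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under those assumptions, the dense-only problem has no $L^{1/4-\epsilon}$ approximation.

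## 5 Conclusion

We studied the worst-case approximability of suspiciousness, which the analysis of D-Cube left open.

- **Matrices.** The best ratio is $(\log L)^{2\pm o(1)}$, and it is attained with linear memory and polylogarithmically many scans (Theorems 1 and 3).
- **Spectral estimates.** The logarithmic loss between singular values and block sums is, up to lower-order factors, unavoidable for every efficient algorithm (Theorems 2 and 3).
- **Limits.** Polylogarithmic ratios extend neither to order three nor to dense blocks alone (Theorems 4 and 5).

The negative statements rest on the complexity assumptions given above. The best ratio for order three remains open. We have not optimized the constants or the number of scans of S-Scan, and we make no claim about its practical speed. It would also be useful to know whether the same threshold holds for other likelihood scores, such as Kulldorff's [20], or for the biclustering scores of [14].
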